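# A Second-Order Barrier for Spectral Reality of Line-by-Line Finite-Difference Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some nonsymmetric high-order finite-difference Laplacians have real spectra on intervals, and hence on boxes. We show that this cannot be arranged on all curved domains if the scheme is applied one grid line at a time. Take any such Dirichlet scheme with a standard central stencil and a local boundary closure that is piecewise analytic in the boundary position, stable in one dimension, and exact on quadratics. On a generic analytic convex domain that is close to a square and invariant under a quarter turn, its matrix has at least $c/h$ nonreal eigenvalues for all but countably many small mesh widths $h$. Within this class of stable schemes, a real spectrum therefore limits the order of accuracy to two, and order two is attained. On a periodic channel whose wall oscillates on the grid scale with arbitrarily small slope, the mean absolute imaginary part of the eigenvalues has exact order $1/h$.

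**AMS subject classifications (2020).** 65N06, 65N25, 65M12, 15A18

## 1 Introduction

The eigenvalues of the Dirichlet problem
$$-\Delta u=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1.1}$$
are real, and one would like a discretization $L_h$ to share this property. If $L_h$ has a nonreal eigenvalue, it is self-adjoint in no inner product. The semi-discrete wave and Schrödinger equations, $u''=-L_hu$ and $\mathrm iu'=L_hu$, then have exponentially growing solutions.

One-sided boundary formulas make high-order finite-difference matrices nonsymmetric, and can produce spurious eigenvalues [13]. Feng, Gao and Shao [5] proved that two fourth-order matrices, the Bramble–Hubbard matrix [1] and a one-sided one, nevertheless have real positive spectra. Kronecker sums carry their result from intervals to boxes.

On other domains, the counterpart of the Kronecker sum is to apply a one-dimensional matrix along every grid line and add the results. The Shortley–Weller scheme [12] and the fourth-order scheme of Gibou and Fedkiw [6] are built in this way. At second order there are symmetric or conservative schemes [7, 10]. More accurate embedded boundary schemes are often stabilized by artificial dissipation [3, 9]. The computations in [4] find nonreal eigenvalues for a rigid-wall closure on L-shaped domains, although its spectrum on the square is real. These works concern particular schemes. We know of no result deciding whether a better high-order closure could keep the spectrum real.

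In this work, we prove that no stable, local, piecewise analytic closure of a central stencil can do so. Every such closure that is exact on quadratics produces nonreal eigenvalues on generic analytic convex deformations of the square with quarter-turn symmetry. Neither the order of the stencil nor the width of the closure matters.

The obstruction is simple to describe. Suppose that one inner product symmetrized the closures for three positions of the boundary. The inner product of the constant $1$ with the distance to the boundary would be affine in that position, whereas exactness on quadratics forces it to be quadratic. Most of the proof turns this one-dimensional fact into nonreal eigenvalues in two dimensions. As in [5], we split the matrix by a symmetry and apply Sylvester's determinant identity, but the symmetry is now a rotation. Our comparison of matrix products with their reversals is in the spirit of Kolmogorov's cycle criterion for reversible Markov chains.

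Section 2 defines the schemes and states the results. Section 3 studies the closures on a half-line. Sections 4 and 5 treat convex domains and periodic channels, respectively, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Line-by-Line Schemes

We measure lengths in units of $h$ and omit the factor $h^{-2}$, except in the notation $L_h$. Let $c_m$, $|m|\le\ell$, be the central stencil of order $2\ell$ for $-\mathrm d^2/\mathrm dx^2$. Its symbol is
$$S(t)=\sum_{m}c_mt^m=\sum_{j=1}^{\ell}\frac{2\,(2-t-t^{-1})^j}{j^2\binom{2j}{j}}.$$
Thus $c_m=c_{-m}$, $(-1)^mc_m>0$ and $S(e^k)=-k^2+O(k^4)$. On the unit circle, $S(t)>0$ except at $t=1$.

A domain cuts the grid lines into segments. The *cut fractions* $\alpha,\beta\in(0,1]$ of a segment are the distances from its first and last grid points to its ends. Let $F$ denote the reverse-permutation matrix.

**Definition 1.** A *line-by-line scheme* is a family of real $n\times n$ matrices $A^{(n)}_{\alpha,\beta}=FA^{(n)}_{\beta,\alpha}F$, $n\ge1$, with the following properties.

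1. There are $r\ge\ell$ and $r\times r$ matrices $K_\alpha$ such that, for $n\ge2r$, $A^{(n)}_{\alpha,\beta}$ is the Toeplitz matrix $[c_{j-i}]$ with $K_\alpha$ added in the top left corner and $FK_\beta F$ in the bottom right corner.
2. Finitely many *breakpoints* divide $(0,1)$ into open intervals, and the entries are real analytic when $\alpha$ and $\beta$ each range over one of these intervals.

The discrete Laplacian $L_h(\Omega)=h^{-2}L$ on the grid $h\mathbb Z^2\cap\Omega$ is the sum of these matrices over all horizontal and vertical segments.

On a box, $L$ is a Kronecker sum. On the half-line $\mathbb N=\{1,2,\dots\}$ put
$$A_\alpha=[c_{j-i}]_{i,j\ge1}+K_\alpha,\qquad d_\alpha(i)=i-1+\alpha,$$
so that $d_\alpha$ is the distance to the boundary.

**Definition 2.** The scheme is *exact on quadratics* if $A_\alpha d_\alpha=0$ and $A_\alpha d_\alpha^2=-2$ for all $\alpha$. It is *stable* if, for all but countably many $\alpha$, $A_\alpha$ has no nonzero bounded null vector.

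Exactness on quadratics says that the truncation error tends to zero in the boundary rows. Stability is a determinant condition of Kreiss type [8], and every usable scheme satisfies it. Indeed, a bounded null vector has the form $a+g$ with $a$ constant and $g$ exponentially decaying. Then $a+g+Fg$ has an exponentially small residual for $A^{(n)}_{\alpha,\alpha}$.

The following schemes are stable and exact on quadratics (Appendix B). On short segments one may interpolate through all available points.

- **Shortley–Weller scheme [12]:** $\ell=1$, with first row $[2/\alpha,\,-2/(1+\alpha)]$.
- **Fourth-order one-sided scheme:** $\ell=2$. The first two rows differentiate the quartic through the boundary point and four grid points.
- **Line-by-line Bramble–Hubbard scheme:** the same, but with the Shortley–Weller first row. At $\alpha=\beta=1$, this and the preceding scheme are the two matrices of [5].
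- **Ghost-point scheme [6]:** $\ell=2$, with ghost values taken from the cubic through the boundary point and three grid points.

### 2.2 Main Results

Let $Q=(-1,1)^2$ and $f_Q(\theta)=\max(|\cos\theta|,|\sin\theta|)$. Consider the Banach space of real $\pi/2$-periodic functions with a bounded holomorphic extension to $|\operatorname{Im}\theta|<1$. In this space put
$$\mathcal U_\varepsilon=\{f:\ f_Q<f<f_Q/(1-\varepsilon),\ \ f+f''>0\}.$$
This set is open. It is nonempty, as one sees by smoothing a multiple of $f_Q$ with the heat kernel.

For $f\in\mathcal U_\varepsilon$, the domain $\Omega_f=\{\rho e^{\mathrm i\theta}:0\le\rho<1/f(\theta)\}$ is analytic and strictly convex. It is invariant under $R(x,y)=(-y,x)$ and lies between $(1-\varepsilon)Q$ and $Q$.

**Theorem 1.** *Let a line-by-line scheme be stable and exact on quadratics. There are $\varepsilon,h_0>0$ and a residual, hence dense, set of $f\in\mathcal U_\varepsilon$ with the following property. For every $h\in(0,h_0)$ outside a countable set of irrational numbers, which depends on $f$, the matrix $L_h(\Omega_f)$ has at least $1/(10rh)$ distinct nonreal eigenvalues.*

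We say that a scheme has *order higher than two* if, for each $\alpha$, it solves Poisson problems on $(0,1)$ with smooth solutions, on the grids $h=1/(n-1+2\alpha)$, with maximum-norm error $o(h^2)$.

**Corollary 1.** *Suppose that a stable line-by-line scheme has, on every analytic strictly convex planar domain, a real spectrum for infinitely many $h=1/N$. Then its order is not higher than two.*

*Proof.* An error $o(h^2)$ gives a residual $o(h^2)$ in each row of $A^{(n)}_{\alpha,\alpha}$. The solutions $x(1-x)$ and $x^2(1-x)$ then give $A_\alpha d_\alpha=0$ and $A_\alpha d_\alpha^2=-2$, and Theorem 1 applies. ∎

The barrier is sharp. The second-order scheme of [7] has $\ell=1$ and first row $[1+1/\alpha,\,-1]$. It is stable, and it is symmetric on every domain.

The next theorem measures the imaginary parts. In it, the horizontal grid lines are closed and carry the periodic central stencil.

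**Theorem 2.** *Let a line-by-line scheme be stable and exact on quadratics, and let $\delta>0$. There is a function $\eta:\mathbb R\to(0,1)$ with an integer period $X$ and Lipschitz constant less than $\delta$ for which the following holds. For all large multiples $N$ of $X$, with $h=1/N$, the eigenvalues $\lambda_j$ of $L_h$ on the channel*
$$\{(x,y)\in(\mathbb R/\mathbb Z)\times\mathbb R:\ h\,\eta(x/h)<y<1\}$$
*satisfy*
$$\frac ch\le\frac1{N(N-1)}\sum_j|\operatorname{Im}\lambda_j|\le\frac Ch .$$
*In particular, $\mathrm iu'=L_hu$ has a solution growing at least like $e^{ct/h}$, and $u''=-L_hu$ has one growing at least like $e^{c't}$. The constants $c,c',C>0$ do not depend on $h$.*

## 3 Spectral Analysis on the Half-Line

From now on the scheme is stable and exact on quadratics. We call $\alpha$ *admissible* if $A_\alpha$ has no nonzero bounded null vector. Step A describes the solutions near the bottom of the spectrum. Step B shows that the closures at three admissible values are not reversible.

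### 3.1 Step A: Solutions near the Bottom of the Spectrum

For sequences $f,g$ and $m\ge r$, cancellation of the terms with both indices at most $m$ gives Green's formula
$$\sum_{i\le m}\bigl(g_i(A_\alpha f)_i-f_i(A_\alpha^\top g)_i\bigr)=\mathcal W_m(g,f):=\sum_{i\le m<j}c_{j-i}(g_if_j-f_ig_j). \tag{3.1}$$
In particular $\mathcal W_m(1,d_\alpha)=\sum_{j\ge1}j^2c_j=-1$.

Choose $\delta_0>0$ so that $1$ is the only zero of $S$ in $e^{-\delta_0}\le|t|\le e^{\delta_0}$. Let $\mathcal X$ be the space of sequences with $\sum e^{2\delta_0i}|g_i|^2<\infty$, and put $\xi_k=(e^{-ki})_{i\ge1}$.

**Lemma 1.** *Let $\alpha$ be admissible.*

1. *For $k$ near $0$, the map $(a,g)\mapsto(A_\alpha-S(e^k))(a\xi_k+g)$ is an isomorphism $\mathbb C\oplus\mathcal X\to\mathcal X$ that is analytic in $k$. The same holds for $A_\alpha^\top$.*
2. *$A_\alpha^\top$ has a null vector $d_\alpha^*=d_\alpha+b_\alpha$ with $b_\alpha\in\mathcal X$. The function $s(\alpha)=\sum_ib_\alpha(i)$ has second divided difference $1/2$ at any three admissible points.*

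*Proof.* In $|t|<e^{-\delta_0}$, the symbol has $\ell-1$ zeros and a pole of order $\ell$. Hence the Toeplitz operator is Fredholm of index $-1$ on $\mathcal X$, and both maps in part 1 have index $0$ at $k=0$. They are analytic in $k$, so it suffices to prove injectivity at $k=0$.

For $A_\alpha$ this is admissibility. Suppose that $A_\alpha^\top(a+g)=0$. Formula (3.1) with $f=d_\alpha$ gives $a=0$. Every element of $\mathcal X$ equals $A_\alpha f$ for a bounded $f$, so (3.1) shows that $g$ annihilates $\mathcal X$. Thus $g=0$.

Since $A_\alpha^\top d_\alpha$ has finite support, part 1 gives a null vector $d_\alpha+a+b_\alpha$ of $A_\alpha^\top$. Again (3.1) with $f=d_\alpha$ gives $a=0$. Taking $f=d_\alpha^2$, we obtain
$$s(\alpha)=\lim_{m\to\infty}\Bigl(-\frac12\sum_{i\le m<j}c_{j-i}(j-i)\,d_\alpha(i)d_\alpha(j)-\sum_{i\le m}d_\alpha(i)\Bigr).$$
For each $m$, the bracket is a quadratic polynomial in $\alpha$ with leading coefficient $1/2$. ∎

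### 3.2 Step B: Nonreversibility of the Closures

Fix distinct admissible values $\alpha_0,\alpha_1,\alpha_2$ and write
$$A=A_{\alpha_0},\qquad V_a=A_{\alpha_a}-A,\qquad d=d_{\alpha_0},\qquad d^*=d^*_{\alpha_0}.$$
A *word* $w$ is a product of the letters $A,V_1,V_2$. Its length is $|w|$, and $\widetilde w$ is the product of the same letters in reverse order. A word is *reduced* if its first and last letters are not $A$. As a matrix, a reduced word is supported in the leading $r\times r$ block.

Each $A_\alpha$ is a finite-rank perturbation of a self-adjoint Toeplitz operator. Its resolvent on $\ell^2$ is therefore meromorphic outside $\Sigma=[0,S(-1)]$. Put $H_a(k)=(A_{\alpha_a}-S(e^k))^{-1}$. For small $k>0$ that are not poles, and $f$ of finite support, $H_a(k)f$ is the solution given by Lemma 1.

**Lemma 2.** *There is a reduced word $w$ with $d^{*\top}(w-\widetilde w)d\ne0$.*

*Proof.* Suppose not. Expand the resolvents in Neumann series and continue analytically. For $a,b\in\{1,2\}$ and small $k,k'>0$ this gives
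$$d^{*\top}V_aH_a(k)H_b(k')V_bd=d^{*\top}V_bH_b(k')H_a(k)V_ad. \tag{3.2}$$
By Lemma 1,
$$H_a(k)V_ad=\phi_a(k)\xi_k+g_a(k),\qquad H_a(k)^\top V_a^\top d^*=\phi_a^*(k)\xi_k+g_a^*(k),$$
where $\phi_a,\phi_a^*$ and the $\mathcal X$-valued functions $g_a,g_a^*$ are analytic at $0$. We have $V_ad=A_{\alpha_a}(d-d_{\alpha_a})$ and $V_a^\top d^*=A_{\alpha_a}^\top(d^*-d^*_{\alpha_a})$. Hence
$$\phi_a(0)=\phi_a^*(0)=\alpha_0-\alpha_a,\qquad g_a(0)=0,\qquad g_a^*(0)=b_{\alpha_0}-b_{\alpha_a}.$$
The left side of (3.2) therefore equals
$$\frac{\phi_a^*(k)\phi_b(k')}{e^{k+k'}-1}+E_{ab}(k,k'),\qquad E_{ab}(0,0)=(\alpha_0-\alpha_b)\bigl(s(\alpha_0)-s(\alpha_a)\bigr),$$
with $E_{ab}$ analytic at the origin.

Write $\phi_a^*/\phi_a=1+\beta_ak+O(k^2)$. Then (3.2) becomes
$$\phi_a(k)\phi_b(k')\,\frac{\beta_ak-\beta_bk'+O(k^2+k'^2)}{e^{k+k'}-1}+E_{ab}(k,k')-E_{ba}(k',k)=0.$$
Taking $a=b$ and $k=2k'\to0$ gives $\beta_a=0$. Taking $a=1$, $b=2$ and $k=k'\to0$ then gives $E_{12}(0,0)=E_{21}(0,0)$. This says that $s$ agrees with an affine function at $\alpha_0,\alpha_1,\alpha_2$, contrary to Lemma 1. ∎

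For $|t|>1$, let $\mathbf t=(t^i)_{i\ge1}$. The vector $(A-S(t))\mathbf t$ is supported on the first $r$ indices. Define
$$u(t)=\mathbf t+(S(t)-A)^{-1}(A-S(t))\mathbf t, \tag{3.3}$$
and define $v(t)$ in the same way from $A^\top$. For a reduced word put
$$D_w(t)=v(t)^\top(w-\widetilde w)u(t).$$
By the Neumann series, $D_w$ is meromorphic at $t=\infty$, and
$$|D_w(t)|\le C^{|w|}|t|^{2r}\quad\text{for large }|t|. \tag{3.4}$$

**Lemma 3.** *Let $w$ be the word of Lemma 2. Then $D_w\not\equiv0$ near $t=\infty$, and $\operatorname{tr}(wA^m)\ne\operatorname{tr}(\widetilde wA^m)$ for some $m\ge0$.*

*Proof.* By Lemma 1, $u(e^k)=\xi_{-k}+a(k)\xi_k+g(k)$ extends analytically to $k=0$. Its value there is a bounded null vector of $A$, so it is zero. Its derivative there is a null vector that differs from $2d$ by a bounded sequence, so it equals $2d$. Likewise $v(e^k)=2kd^*+O(k^2)$ entrywise. Thus
$$D_w(e^k)=4k^2\,d^{*\top}(w-\widetilde w)d+O(k^3)\not\equiv0.$$
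The function $D_w$ is meromorphic on $\{t:1<|t|\le\infty,\ S(t)\notin\Sigma\}$. This set is connected, because the rational function $S$ maps each of its components onto $\widehat{\mathbb C}\setminus\Sigma$, so that each contains the pole $\infty$. The first assertion follows.

For $f$ of finite support, write $H_0(k)f=a(k)\xi_k+g(k)$. Formula (3.1) with $g=d^*$ gives $a(0)=d^{*\top}f$. The derivative at $k=0$ is a null vector of $A$ that differs from $-a(0)d$ by a bounded sequence. Hence $H_0'(0)=-d\,d^{*\top}$ entrywise, and $\operatorname{tr}((w-\widetilde w)H_0(k))\not\equiv0$. Continuing the resolvent to infinity and expanding it there proves the second assertion. ∎

## 4 Spectral Analysis on Convex Domains

In each interval of analyticity $J$, fix three distinct admissible values $\alpha_a(J)$, $a=0,1,2$. Throughout this section we conjugate by $(-1)^{x+y}$ in the plane and by $(-1)^i$ on the half-line, without changing notation. The stencil becomes $|c_m|$ and its symbol becomes $P(t)=S(-t)$. The function $D_w(t)$ becomes $D_w(-t)$, so Lemma 3 still applies.

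Let $\Omega$ be strictly convex and $R$-invariant, with $(1-\varepsilon)Q\subset\Omega\subset Q$. Put $N=1/h$. We call $h$ *regular* if no grid point lies on the boundary and no cut fraction is a breakpoint.

A *choice of cut fractions* replaces each of them by a value in the same interval $J$, with equal values on each $R$-orbit. For every choice, $L$ commutes with the rotation and preserves
$$E=\{f:\ f(Rz)=\mathrm if(z)\}.$$
Let $\Pi(\lambda)=\det(\lambda-L|_E)$. If the spectrum of $L$ is real, then $\Pi$ has real coefficients.

**Proposition 1.** *There are $\varepsilon\in(0,1/6)$ and $h_0>0$ such that, for every such $\Omega$ and every regular $h<h_0$, some choice of cut fractions gives $\Pi$ a nonreal coefficient.*

It suffices to take any sequence of domains and regular widths with $\varepsilon\to0$ and $N\to\infty$, and to prove the conclusion for infinitely many members. Limits in Step A refer to this sequence. Step A computes how $\Pi$ changes when a few cut fractions are altered, and Step B chooses the alteration.

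### 4.1 Step A: Perturbation of the Characteristic Polynomial

Let $L$ now be the matrix for the choice $\alpha_0(J)$ at every cut.

The lower boundary of $N\Omega$ is a strictly convex graph with slope at most $3\varepsilon$ on $|x|\le N/2$. Take $m\to\infty$ with $m\varepsilon\to0$ and $m=o(\sqrt N)$. On $|x|\le m$, the graph varies by $o(1)$, so it crosses the grid and breakpoint levels a bounded number of times. Hence there is a run of consecutive columns, of length tending to infinity, whose lowest grid points have the same height and cut fractions in the same $J$. Pass to a subsequence on which $J$ is fixed, and use the notation of Section 3.2 for this $J$.

Let $B$ be the lattice point just below the middle of the run. On balls about $B$ whose radii tend to infinity, $L$ is a translate of
$$L_\infty=T\otimes I+I\otimes A\quad\text{on }\mathbb Z\times\mathbb N,$$
where $T$ is the stencil on $\mathbb Z$. Let $L^0=T\otimes I+I\otimes T$ on $\mathbb Z^2$.

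Let $M\ge P(1)$ bound the absolute row and column sums of the finitely many closures and short-segment matrices in use, Toeplitz part included. Choose $\sigma_0\ge\log2$ with $P(e^{\sigma_0})\ge4M$. Fix $t=e^\tau$ with $\tau>\sigma_0$, and put
$$\lambda=2P(t),\qquad G=(\lambda-L)^{-1},\qquad G_\infty=(\lambda-L_\infty)^{-1},\qquad G^0(z)=(\lambda-L^0)^{-1}(0,z).$$
The Neumann series shows that $G$ converges entrywise to $G_\infty$ near $B$. The arc
$$\mathcal C=\{(\sigma_1,\sigma_2):\ \sigma_1,\sigma_2\ge\sigma_0,\ P(e^{\sigma_1})+P(e^{\sigma_2})=\lambda\}$$
has $(\tau,\tau)$ as an interior point. The following estimate, of Combes–Thomas type [2], is proved in Appendix A.

**Lemma 4.** *There is a nondecreasing function $\Phi$ such that, for all $\sigma\in\mathcal C$,*
$$|G(z,z')|\le C\exp\bigl(-\sigma_1|\Phi(z_1)-\Phi(z_1')|-\sigma_2|\Phi(z_2)-\Phi(z_2')|\bigr).$$
*Moreover, $|\Phi(x)-\Phi(x')|\ge|x-x'|-o(N)$ always, and $|\Phi(x)-\Phi(x')|\ge(1-O(\varepsilon))|x-x'|-O(1)$ when $|x|,|x'|\le N/3$.*

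We also use a theorem of Ney and Spitzer [11]. Consider an irreducible aperiodic random walk on $\mathbb Z^2$ with finitely many steps and nonzero mean. As $|z|\to\infty$, its Green function is
$$(1+o(1))\,\gamma(z/|z|)\,|z|^{-1/2}\exp\bigl(-\max_\theta\theta\cdot z\bigr).$$
Here $\gamma$ is continuous and positive, and $\theta$ ranges over the set where the moment generating function of a step is at most $1$.

Apply this to the walk that takes each of the steps $(j,0)$ and $(0,j)$ with weight $|c_j|t^j/\lambda$. Its Green function is $\lambda G^0(z)t^{z_1+z_2}$. Hence
$$G^0(z)\sim\lambda^{-1}\gamma(z/|z|)\,|z|^{-1/2}e^{-\varrho(z)},\qquad \varrho(z)=\max\{\sigma\cdot z:P(e^{\sigma_1})+P(e^{\sigma_2})\le\lambda\}.$$
The function $\varrho$ is smooth away from $0$. It is at least $\tau(z_1+z_2)$, with equality on the positive diagonal.

The vector $Z=RB-B$ satisfies $Z/N\to(1,1)$ and $Z_1-Z_2=o(\sqrt N)$. Therefore $\varrho(Z)=\tau(Z_1+Z_2)+o(1)$, and
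$$G^0(Z)\asymp N^{-1/2}t^{-Z_1-Z_2},\qquad \frac{G^0(Z+z)}{G^0(Z)}\,t^{z_1+z_2}\to1\quad\text{for fixed }z. \tag{4.1}$$
The last expression is also bounded uniformly for $|z|\le|Z|/2$.

**Lemma 5.** *Let $p=B+(x,i)$ and $p'=B+(x',j)$, with $(x,i),(x',j)\in\mathbb Z\times\mathbb N$ fixed. With $u=u(t)$ and $v=v(t)$,*
$$G(p,Rp')=G^0(Z)\bigl(t^{x-x'}u_iv_j+o(1)\bigr),\qquad G(p,R^{-1}p')=G^0(Z)\bigl(t^{x'-x}u_iv_j+o(1)\bigr).$$

*Proof.* Extend $L$, the row $f=G(p,\cdot)$ and the column $f'=G(\cdot,Rp')$ by zero to $\mathbb Z^2$. Put
$$\mu=f(\lambda-L^0)=\delta_p+f(L-L^0),\qquad \nu=(\lambda-L^0)f'=\delta_{Rp'}+(L-L^0)f'.$$
Both are supported within a bounded distance of the boundary.

Let $\chi$ be the indicator of $\{z_1+z_2<0\}$. Since $\chi(p)=1$ and $\chi(Rp')=0$, we have $G(p,Rp')=f(\chi L-L\chi)f'$. Split $L=L^0+(L-L^0)$, and use $f=\mu(\lambda-L^0)^{-1}$ and $f'=(\lambda-L^0)^{-1}\nu$. This gives
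$$G(p,Rp')=\sum_{z,z'}\bigl(\chi(z)-\chi(z')\bigr)\Bigl[\mu(z)G^0(z'-z)\nu(z')+f(z)(L-L^0)(z,z')f'(z')\Bigr]. \tag{4.2}$$
There are $O(N^2)$ nonzero terms. In each of them, $z$ and $z'$ lie within $o(N)$ of $N\partial Q$.

*Terms away from $(B,RB)$.* Define
$$\mathcal E(z)=\max_{\sigma\in\mathcal C}(\sigma_1|z_1|+\sigma_2|z_2|)-\tau(z_1+z_2).$$
This function is nonnegative and homogeneous, and it vanishes only on the ray $z_1=z_2\ge0$. By Lemma 4 and (4.1), a term of (4.2) is at most
$$G^0(Z)\exp\bigl(-\mathcal E(z-B)-\mathcal E(z'-z)-\mathcal E(RB-z')+o(N)\bigr).$$
Divide all points by $N$ and pass to the limit. The sum of the three values of $\mathcal E$ vanishes only if $z$ and $z'$ lie, in this order, on the segment from $(0,-1)$ to $(1,0)$. This segment meets $\partial Q$ only at its ends. If $z$ and $z'$ are near the same end, then $\chi(z)=\chi(z')$.

By compactness, up to an error $O(e^{-cN})G^0(Z)$, we may therefore restrict (4.2) to
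$$|z-B|\le N/10,\qquad |z'-RB|\le N/10.$$
There $\chi(z)-\chi(z')=1$, and the second term in the bracket is zero.

*Terms near $(B,RB)$.* If $\mu(B+\zeta)\ne0$ and $|\zeta|\le N/10$, then $|\zeta_2|\le3\varepsilon|\zeta_1|+C$. Lemma 4 with some $\sigma_1>\tau$ gives
$$|\mu(B+\zeta)|\,t^{\zeta_1+\zeta_2}\le Ce^{-c|\zeta|}.$$
In the same way, $|\nu(RB+R\zeta)|\,t^{\zeta_2-\zeta_1}\le Ce^{-c|\zeta|}$. Let $\mu_\infty$ and $\nu_\infty$ be the pointwise limits of $\mu(B+\zeta)$ and $\nu(RB+R\zeta)$. By (4.1) and dominated convergence,
$$\frac{G(p,Rp')}{G^0(Z)}\to\Bigl(\sum_\zeta\mu_\infty(\zeta)t^{\zeta_1+\zeta_2}\Bigr)\Bigl(\sum_\zeta\nu_\infty(\zeta)t^{\zeta_2-\zeta_1}\Bigr).$$
The first factor is the value at $(x,i)$ of $\omega+G_\infty(L_\infty-L^0)\omega$, where $\omega(\zeta)=t^{\zeta_1+\zeta_2}$. On the half-plane,
$$(L_\infty-L^0)\omega=t^{\zeta_1}\otimes(A-P(t))\mathbf t .$$
Since $\lambda=2P(t)$, the operator $G_\infty$ acts on this product as $I\otimes(P(t)-A)^{-1}$. By (3.3), the first factor is $t^xu_i$. Likewise the second is $t^{-x'}v_j$.

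This proves the first formula. The second follows by applying it to $L^\top$, because $G(p,R^{-1}p')=G^\top(p',Rp)$. ∎

Now change the lower cut fractions of finitely many columns, at offsets $x_1<\dots<x_q$ from $B$, to the values $\alpha_{a_1},\dots,\alpha_{a_q}$. Do the same at the rotated positions, and call the new polynomial $\Pi_W$. Near $B$, the matrix changes by
$$W=\sum_{j=1}^qe_{x_j}e_{x_j}^\top\otimes V_{a_j}.$$
Put $\Delta((x,i),(x',j))=(t^{x-x'}-t^{x'-x})u_iv_j$. For large $t$, the matrix $I-WG_\infty$ is invertible, and we define
$$\Theta_W(t)=\operatorname{tr}\bigl[(I-WG_\infty)^{-1}W\Delta\bigr].$$
All matrices here are restricted to the finite set $\{x_1,\dots,x_q\}\times\{1,\dots,r\}$.

**Lemma 6.** *For fixed $W$ and fixed large $t$,*
$$\operatorname{Im}\frac{\Pi_W(\lambda)}{\Pi(\lambda)}=-G^0(Z)\bigl(\det(I-WG_\infty)\,\Theta_W(t)+o(1)\bigr).$$

*Proof.* On $E$, the perturbation acts by restricting to the finite set near $B$, applying $W$, and extending by the symmetry. Sylvester's identity therefore gives
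$$\frac{\Pi_W(\lambda)}{\Pi(\lambda)}=\det(I-W\widehat G),\qquad \widehat G(p,p')=\sum_{k=0}^3\mathrm i^kG(p,R^kp').$$
We have $\operatorname{Re}\widehat G\to G_\infty$. By Lemma 5, $\operatorname{Im}\widehat G=G^0(Z)(\Delta+o(1))$. The determinant is a real polynomial in the entries of $\widehat G$, and we expand it to first order in $\operatorname{Im}\widehat G$. ∎

### 4.2 Step B: Nonreal Eigenvalues from the Characteristic Polynomial

**Lemma 7.** *There is a perturbation $W$ with $\Theta_W(t)\ne0$ for all large $t$.*

*Proof.* The block of $G_\infty$ between columns $x$ and $x'$ is $\sum_{k\ge0}\gamma_k(x-x')A^k$, where
$$\gamma_k(x)=\sum_{n\ge0}\binom{n+k}{k}\lambda^{-n-k-1}T^n(0,x).$$
This function is even in $x$, and $|\gamma_k|\le(2/\lambda)^{k+1}$. Since $\lambda\sim2|c_\ell|t^\ell$,
$$\lambda^{k+1}t^{\ell n}\gamma_k(\ell n)\to2^{-n}\binom{n+k}{k}\qquad(t\to\infty). \tag{4.3}$$

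Expand $(I-WG_\infty)^{-1}W$ in its Neumann series, and pair each term with its reversal. We obtain
$$\Theta_W(t)=\sum_{m\ge1}\ \sum_{j_1,\dots,j_m}\ \sum_{k_1,\dots,k_{m-1}}t^{x_{j_m}-x_{j_1}}\prod_{i=1}^{m-1}\gamma_{k_i}(x_{j_{i+1}}-x_{j_i})\;D_w(t), \tag{4.4}$$
where $w=V_{a_{j_1}}A^{k_1}V_{a_{j_2}}\cdots A^{k_{m-1}}V_{a_{j_m}}$.

Consider the functions $\lambda^{1-|w|}D_w(t)$ for reduced $w$. They are meromorphic at infinity, and by Lemma 3 they are not all zero. By (3.4), their degrees at infinity tend to $-\infty$ as $|w|\to\infty$. Let $D$ be the largest degree, and put
$$\kappa_w=\lim_{t\to\infty}t^{-D}\lambda^{1-|w|}D_w(t).$$
Only finitely many $\kappa_w$ are nonzero. Among the words with $\kappa_w\ne0$, choose one with the largest number $q$ of letters $V$. Let these letters be $V_{a_1},\dots,V_{a_q}$, in order. Place the columns at distances $x_{i+1}-x_i=\ell n_i$, with integers $n_i\ge1$ to be chosen.

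For fixed $n_i$, the terms of (4.4) with $|w|>K$ sum to $O(t^{C-\ell K})$, with $C$ independent of $K$. We may thus compute $\lim t^{-D}\Theta_W$ term by term. By (4.3), a term has the factor $t$ raised to the power
$$x_{j_m}-x_{j_1}-\sum_i|x_{j_{i+1}}-x_{j_i}|.$$
So only nondecreasing sequences $j_1\le\dots\le j_m$ contribute.

Form the alternating sum of these limits over all subsets of the $q$ columns. By inclusion–exclusion, it retains only the sequences that visit every column. By the maximality of $q$, those with $m>q$ contribute zero. Up to sign, the alternating sum is therefore
$$2^{-\sum n_i}\sum_{k_1,\dots,k_{q-1}}\ \prod_{i=1}^{q-1}\binom{n_i+k_i}{k_i}\;\kappa_{V_{a_1}A^{k_1}\cdots A^{k_{q-1}}V_{a_q}} .$$
The products of binomial coefficients are linearly independent polynomials in $(n_i)$. Hence this expression is nonzero for some positive integers $n_i$. For some subset of the columns, $t^{-D}\Theta_W$ then has a nonzero limit. ∎

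*Proof of Proposition 1.* Choose $W$ by Lemma 7, and then fix $t$ large. By Lemma 6, the ratio $\Pi_W(\lambda)/\Pi(\lambda)$ is eventually nonreal. Since $\lambda$ is real, one of the two polynomials has a nonreal coefficient. ∎

*Proof of Theorem 1.* Take $\varepsilon$ and $h_0$ from Proposition 1. For $h<h_0$, let $\mathcal O_h$ be the set of $f\in\mathcal U_\varepsilon$ for which $h$ is regular and the polynomial $\Pi$ of $L_h(\Omega_f)$, with its actual cut fractions, is nonreal. This set is open.

*Density.* A small dilation makes $h$ regular. The segment ends are then distinct boundary points, at which the grid lines are transversal. Representatives of their $R$-orbits have distinct polar angles modulo $\pi/2$. Trigonometric interpolation in $4\theta$ therefore moves their cut fractions independently. Hence the map from $f$ to these cut fractions is locally a submersion, and so it is open.

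The coefficients of $\Pi$ are analytic on the connected set of all choices of cut fractions. By Proposition 1, their imaginary parts do not all vanish identically. The choices with real $\Pi$ are thus nowhere dense, and $\mathcal O_h$ is dense.

*All but countably many widths.* Let $f$ belong to the residual set $\bigcap\mathcal O_h$, where the intersection runs over rational $h<h_0$. The irregular widths form a discrete set. On each complementary interval, the grid is fixed and the coefficients of $\Pi$ are analytic in $h$. The interval contains a rational number, so $\Pi$ is real only on a discrete subset of it. No rational $h$ is exceptional.

*Counting.* For every $k\geq 0$,
$$\operatorname{Im}\operatorname{tr}(L^k|_E)=\frac14\sum_z\bigl(L^k(z,Rz)-L^k(Rz,z)\bigr). \tag{4.5}$$
A path of $k$ steps between $z$ and $Rz$, each of length at most $2r$, stays within distance $4rk$ of the origin. If $k\le N/(10r)$ and $h_0$ is small, it stays where $L$ is symmetric. Then (4.5) is zero.

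Suppose that $\Pi$ is nonreal. The signed measure $\sum(\delta_{\lambda_j}-\delta_{\overline{\lambda_j}})$, summed over the roots of $\Pi$, is then nonzero. Its moments of all orders $k\le N/(10r)$ vanish. By the Vandermonde determinant, its support has more than $N/(10r)$ points. Each of them is a nonreal eigenvalue of the real matrix $L$. ∎

*Remark.* Cut cells are not essential for this phenomenon. Remove from $[-3,3]^2$ the notch $(2,3]\times(1,3]$ and its three rotations, and call the result $H$. Apply the Bramble–Hubbard matrix of [5] line by line on $(-5,5)^2\setminus H$, with $h=1/(2m)$ and $m\ge2$.

For $k=6m+1$, the paths in (4.5) are quarters of shortest loops around $H$, and all their steps have length two. Such a step has weight $1/12$, unless it starts at an end point of its segment, when it has weight $0$. A loop crosses the first notch in $m$ horizontal and $2m$ vertical steps. The first step must be vertical for a counterclockwise loop and horizontal for a clockwise one. Hence (4.5) equals
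$$k\,12^{-k}\Bigl[\binom{3m-1}{m}-\binom{3m-1}{2m}\Bigr]\ne0,$$
and the spectrum is nonreal on each of these grids.

## 5 Spectral Analysis on Periodic Channels

*Proof of Theorem 2.* Choose distinct admissible $\alpha_0,\alpha_1,\alpha_2\in(0,1)$ whose mutual distances are less than $\delta$. By Lemma 3, some word containing a letter $V$ has $\operatorname{tr}w\ne\operatorname{tr}\widetilde w$. Take a shortest such word and, among these, one with the largest number $q$ of letters $V$. After a cyclic shift,
$$w=V_{a_1}A^{k_1}\cdots V_{a_q}A^{k_q}.$$

For integers $n_i\ge1$, put $X=\ell\sum n_i$ and $K=|w|+\sum n_i$. Take columns $x_1,\dots,x_q$ whose cyclic gaps modulo $X$ are $\ell n_1,\dots,\ell n_q$. For a subset of them, give the columns congruent to $x_j$ the lower cut fraction $\alpha_{a_j}$. Give all other columns the fraction $\alpha_0$. Let $1-\eta$ interpolate these values linearly.

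The matrix $L$ is the direct sum of its restrictions $L(\omega)$ to the grid functions with $f(x+X,y)=e^{\mathrm i\omega}f(x,y)$, where $\omega\in(2\pi X/N)\mathbb Z$ modulo $2\pi$. Expand $\operatorname{tr}L(\omega)^K$. Each factor is a horizontal step, possibly of length zero, or the letter $A$, or the letter $V$ of the current column. Reversing a walk reverses both its word and its winding number. Hence
$$\operatorname{Im}\operatorname{tr}L(\omega)^K=\sum_{\nu\ge1}\rho_\nu\sin\nu\omega, \tag{5.1}$$
where $\rho_\nu$ sums, over the walks of winding number $\nu$, the product of the horizontal weights and $\operatorname{tr}w'-\operatorname{tr}\widetilde{w'}$. Here $w'$ is the word of the walk. Powers of $A$ cancel. For large $N$ all other traces equal their half-line values, so (5.1) does not depend on $N$.

A walk of winding number $1$ has at least $\sum n_i$ horizontal steps. By the minimality of $|w|$, it contributes only if it has exactly that many, all of length $\ell$. Take the alternating sum of $\rho_1$ over the subsets of the $q$ columns. As in Lemma 7, only walks that use each column exactly once remain. Up to sign, the result is
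$$K\,c_\ell^{\sum n_i}\sum_{k'_1+\dots+k'_q=|w|-q}\ \prod_{i=1}^q\binom{n_i+k_i'}{k_i'}\bigl(\operatorname{tr}w_{k'}-\operatorname{tr}\widetilde{w_{k'}}\bigr),$$
where $w_{k'}=V_{a_1}A^{k'_1}\cdots V_{a_q}A^{k'_q}$. This is nonzero for some $(n_i)$. For some subset of the columns, (5.1) is therefore a nonzero trigonometric polynomial. Fix that subset.

The eigenvalues of $L$ are bounded independently of $N$, and $|\operatorname{Im}\lambda^K|\le K|\lambda|^{K-1}|\operatorname{Im}\lambda|$. Summing the absolute value of (5.1) over the $N/X$ values of $\omega$ gives $\sum|\operatorname{Im}\lambda|\ge cN$ for the eigenvalues of $L$.

Conversely, Schur triangularization bounds this sum by the trace norm of $(L-L^\top)/2$. That matrix has $O(N)$ nonzero entries, all bounded, so the sum is $O(N)$. Multiplying the eigenvalues by $N^2$ proves both inequalities.

In particular, $L_h$ has an eigenvalue with $\operatorname{Im}\lambda\ge c/h$ and $|\lambda|\le Ch^{-2}$. For it, $|\operatorname{Im}\sqrt\lambda|\ge|\operatorname{Im}\lambda|/(2|\lambda|^{1/2})\ge c'$. This gives the two growing solutions. ∎

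## 6 Conclusion

Among the stable line-by-line schemes of Definition 1, a real spectrum on all smooth convex domains is possible at second order and impossible above it. The spectral reality proved in [5] is therefore already lost on convex deformations of the square. A higher-order discretization that is self-adjoint on every such domain must leave this class, for example by coupling the coordinate directions near the boundary.

Theorem 1 gives no lower bound for the imaginary parts, and the wall in Theorem 2 depends on $h$. The size of the imaginary parts on a fixed smooth domain remains open, as does the behaviour on generic domains without symmetry.

## A On the Decay of the Green Function

We prove Lemma 4. Call an edge $[x,x+1]$ *marked* if it lies in $[x^*-2r,x^*+2r]$, where $x^*$ is the abscissa of the first or last grid point of some horizontal segment. Let $\Phi(x+1)-\Phi(x)$ be $0$ on marked edges and $1$ on the others. By the rotational symmetry, the same $\Phi$ serves for the vertical segments.

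A boundary point with $|x|<(1-\varepsilon)N$ has $|y|\ge(1-\varepsilon)N$, and each grid line meets the boundary at most twice. So there are $O(\varepsilon N+1)$ marked edges in all. By the slope bound, an interval of length $s$ in $|x|\le N/3$ contains $O(\varepsilon s+1)$ of them. This proves the assertions about $\Phi$.

Let $b_1<b_2<\cdots$ be the left ends of the maximal blocks of marked edges. For $\sigma\ge\sigma_0$ put
$$\psi(x)=\sum_je^{\sigma\Phi(b_j)}\min\bigl(1,e^{\sigma(x-b_j)}\bigr).$$
Let $x$ be the abscissa of a grid point. The terms with $b_j\le x$ are distinct integer powers of $e^\sigma\ge2$, none exceeding $e^{\sigma\Phi(x)}$. The same is true of the terms with $b_j>x$. One term equals $e^{\sigma\Phi(x)}$: that of the block containing $x$, or else that of the next block. Hence
$$e^{\sigma\Phi(x)}\le\psi(x)\le4e^{\sigma\Phi(x)}.$$

Let $L^x$ be the horizontal part of $L$. Each term of $\psi$ is the minimum of two functions satisfying $T\varphi\le P(e^\sigma)\varphi$. So $|L^x|\psi\le P(e^\sigma)\psi$ in the rows that carry the central stencil. Every other row, together with its support, lies in one marked block, where $\Phi$ is constant. In such a row, $|L^x|\psi\le4M\psi\le P(e^\sigma)\psi$. Mirroring the construction gives a decreasing function with the same properties, comparable to $e^{-\sigma\Phi}$.

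For $\sigma\in\mathcal C$, any product $\Psi(z)=\psi_1(z_1)\psi_2(z_2)$ of such functions, with parameters $\sigma_1$ and $\sigma_2$, satisfies $|L|\Psi\le\lambda\Psi$. Give paths the weights $|L|/\lambda$. The paths from $z$ that reach $z'$ for the first time at their last step then have total weight at most $\Psi(z)/\Psi(z')$. Therefore
$$|G(z,z')|\le\frac{\Psi(z)}{\Psi(z')}\sum_{k\ge0}\frac{|L|^k(z',z')}{\lambda^{k+1}}\le\frac1{\lambda-2M}\,\frac{\Psi(z)}{\Psi(z')}.$$
Choosing each $\psi_j$ to increase from $z_j$ towards $z_j'$ proves the lemma. ∎

## B On the Stability of the Examples

All four examples use interpolation of degree at least two, so they are exact on quadratics. For the Shortley–Weller scheme, the bounded solutions of the interior equations are the constants. The first row maps $1$ to $2/\alpha-2/(1+\alpha)\ne0$.

For $\ell=2$, the bounded solutions are $z_i=a+b\kappa^i$ with $\kappa=7-4\sqrt3$. The first two rows give a $2\times2$ determinant that is rational in $\alpha$, so it suffices to check that it is nonzero at $\alpha=1$. There the second row forces $a+b=0$. The first row then equals
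$$-\frac{b(1-\kappa)^5}{12\kappa},\qquad -b(1-\kappa)^2,\qquad -\frac{b(1-\kappa)^4}{12\kappa}$$
for the one-sided, Bramble–Hubbard and ghost-point schemes, respectively. In each case it vanishes only if $b=0$.
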